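# The Price of a Stable Component: Two-Sided Data-Rate Theorems for Ergodic Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stable component of a system can be ignored when the system is to be made asymptotically ergodic over a noiseless channel. Ergodicity is meant in the asymptotically mean stationary sense, with convergence on all Borel sets. The initial state has a density, and the controller has no randomness of its own. The answer is no: the channel must supply the entropy that contraction destroys and the noise fails to replace. Consider a controllable linear system with an invertible hyperbolic matrix and i.i.d. additive noise of any law with some finite moment. Its critical capacity is the *maximum* of the unstable expansion rate and an entropy deficit of the stable component. This holds for randomized encoders, and for deterministic encoders if the noise entropy exceeds the net volume contraction rate. If the noise entropy is below that rate, no deterministic policy works at any finite capacity. We also prove converse bounds for nonlinear systems. Finally, we find the critical capacity, with a randomized encoder, of a smooth, noise-free, fully actuated system near an equilibrium with invertible linearization.

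## I. INTRODUCTION

Data-rate theorems usually charge a control system for its unstable modes only. This paper determines what the stable modes cost when the goal is asymptotic ergodicity. We study

$$x_{t+1}=f(x_t,w_t)+Bu_t, \tag{1}$$

with state $x_t\in\mathbb R^N$, noise $w_t$ and control $u_t$. An encoder sends a symbol $q_t=\gamma^e_t(x_0,\dots,x_t)$ from a finite alphabet $\mathcal M_t$, and a controller applies $u_t=\gamma^c_t(q_0,\dots,q_t)$. All maps are Borel.

We allow $|\mathcal M_t|$ to be periodic in $t$, and the capacity $C$ is the mean of $\log|\mathcal M_t|$ over a period. Any $T$ consecutive channel uses therefore carry $2^{TC+O(1)}$ words. The encoder just described is *deterministic*. A *randomized* encoder may also use private i.i.d. random variables. The controller is always deterministic.

### A. Notation

Logarithms are to base 2, $m$ is Lebesgue measure, and $\theta$ is the left shift. Vectors carry the maximum norm and matrices the induced norm. The floor $\lfloor\cdot\rfloor$ acts coordinatewise. Shannon entropy is denoted by $H$, with $H=\infty$ for a law that is not discrete. For an invertible matrix with eigenvalues $\lambda_i$, counted with multiplicity, put

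$$L^+=\sum_{|\lambda_i|>1}\log|\lambda_i|,\qquad L^-=\sum_{|\lambda_i|<1}\log\frac1{|\lambda_i|}.$$

### B. Asymptotic Ergodicity

We use the stability notion of [1], [2]; see also [4].

**Definition 1.** The process $x=(x_t)_{t\ge0}$ is *asymptotically mean stationary* (AMS) with mean $Q$ if

$$\frac1T\sum_{t<T}P(\theta^tx\in F)\to Q(F)$$

for every Borel set $F$ of sequences. It is *AMS ergodic* if the stationary probability measure $Q$ is also ergodic.

The one-time marginal of $Q$ is again written $Q$. The law of $x$ agrees with $Q$ on shift-invariant sets. In the AMS ergodic case it follows that, for bounded Borel $\psi$,

$$\frac1T\sum_{t<T}\psi(x_t)\to\int\psi\,dQ\quad\text{a.s.} \tag{2}$$

### C. Problem Motivation

Under technical assumptions, ergodic stabilization requires $\iint\log|\det Df_w|\,dQ\,d\nu\le C$, where $f_w=f(\cdot,w)$ and $\nu$ is the noise law [2], [3]. Garcia, Kawan and Yüksel [1] sharpen this bound by discarding stable coordinates. Their motivation is that a policy should not have to attend to a stable component. Is such a component in fact free?

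**Example 1.** Let $x_{t+1}=\operatorname{diag}(2,1/8)\,x_t+w_t+u_t$, with $x_0$ uniform on the unit square and Gaussian noise in the first coordinate. The classical threshold is one bit.

Suppose the second coordinate receives no noise. At time $T$ it then lies in one of about $2^{TC}$ intervals of length $8^{-T}$. If $C<3$, the total length decays exponentially, and we will see that this rules out the AMS property. Theorem 2 gives the following thresholds.

| Noise in the second coordinate | Critical capacity |
|---|---|
| Gaussian | 1 bit |
| $\pm1$ with equal probabilities | 2 bits |
| none | 3 bits |

**Example 2.** Let $x_{t+1}=\operatorname{diag}(2,1/2)\,x_t+u_t$, with the same initial law. Each coordinate by itself requires one bit. Yet $q_t=\lfloor 2x_t^1\rfloor$ and $u_t=(-q_t,q_t/2)$ turn the loop into the baker's map, which is stationary and ergodic. The bit removed from the unstable coordinate refills the stable one.

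The second example suggests that the two costs combine as a maximum, not as a sum. We prove this after reviewing earlier work.

## II. LITERATURE REVIEW AND INFORMATION REQUIREMENTS

For linear systems, $L^+$ is the critical rate under many stability criteria [5]–[7]. It is also critical for AMS and ergodicity in the settings of [8], [9], where the noise has a density. The same quantity governs local stabilization of nonlinear equilibria [10], [11]. The converse bounds for stochastic nonlinear systems in [1]–[3], [12] all measure expansion. Recent work on rate-cost tradeoffs [13] and sensing constraints [14] treats cost and mean-square criteria.

To our knowledge, no earlier result charges for contraction or gives the threshold for AMS ergodicity under general degenerate or singular noise.

Our proofs borrow several ideas.

- Counting the random bits needed to produce a prescribed law is the theme of channel resolvability [15].
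- Invariant densities of scalar quantized loops were studied by Delchamps [16]. We obtain such densities by the method of Lasota and Yorke [17].
- Feeding unstable digits into a contraction produces the fat baker's maps and fat solenoids of [18], [19]. We prove absolute continuity by the transversality method with random translations [20]–[22].
- Simulating an auxiliary controlled process at the encoder follows Sahai and Mitter [23]. Our buffer is analyzed with Loynes' theorem [24].
- Evening out a density by Diophantine translations is in the spirit of Laczkovich [25].

## III. RESULTS

We impose the following assumptions on (1).

1. The map $f$ is Borel. Each $f_w$ is $C^1$ and injective, with $\det Df_w\ne0$ everywhere.
2. The noise is i.i.d. with law $\nu$ on a standard Borel space.
3. The initial state has a density and is independent of the noise.

The first theorem bounds contraction in the way that [1]–[3] bound expansion.

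**Theorem 1.** *Assume 1–3, and let a policy make the state AMS ergodic with mean $Q$.*

*(a) Suppose that a block $y\in\mathbb R^d$ of coordinates evolves by $y_{t+1}=g_{v_t}(y_t)+B'u_t$, where $v_t=v(w_t)$ and $\sup_{v,y}|\det Dg_v(y)|<\infty$. Then, for either kind of encoder,*

$$-\iint\log|\det Dg_{v(w)}(y)|\,dQ\,d\nu\le C+H(v_0).$$

*(b) If the encoder is deterministic and $\sup_{w,x}|\det Df_w(x)|<\infty$, then, whatever the finite capacity,*

$$-\iint\log|\det Df_w(x)|\,dQ\,d\nu\le H(\nu).$$

Next consider the linear system

$$x_{t+1}=Ax_t+w_t+Bu_t \tag{3}$$

under two further assumptions.

4. The matrix $A$ is invertible and has no eigenvalue of modulus one. The pair $(A,B)$ is controllable.
5. $E|w_0|^p<\infty$ for some $p>0$.

Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ on $\mathbb R^{d'}\times\mathbb R^d$, with $A_u$ unstable and $A_s$ stable. Let $w^s_t$ be the stable part of the noise. Without control, the stationary law of the stable component is that of $Y=\sum_{t\ge0}A_s^tw^s_t$. Define

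$$h=\limsup_{n\to\infty}\frac1nH\big(\lfloor A_s^{-n}Y\rfloor\big),\qquad \Delta=L^--h.$$

We call $\Delta$ the *entropy deficit*. It lies in $[0,L^-]$ by Lemma 2 below.

**Theorem 2.** *Consider (3) under assumptions 2–5.*

*(a) If a policy makes the state AMS ergodic, then $C\ge\max\{L^+,\Delta\}$. If its encoder is deterministic, then also $H(\nu)\ge L^--L^+$.*

*(b) If $C>\max\{L^+,\Delta\}$, then some policy with a randomized encoder makes the state AMS ergodic. If in addition $H(\nu)>L^--L^+$, the encoder can be chosen deterministic.*

**Corollary 1.** *Under assumptions 2–5, let $w_t=G\zeta_t$, where $G\ne0$ is a matrix and $\zeta_t$ has a density. For either kind of encoder, the critical capacity is*

$$\max\Big\{L^+,\ \sum_\lambda\log\frac1{|\lambda|}\Big\},$$

*where $\lambda$ runs over the stable uncontrollable eigenvalues of the pair $(A,G)$, with multiplicity.*

The last result is an exact nonlinear threshold. Call a channel *locally sufficient* if, for each neighborhood $O$ of $0$, there are a neighborhood $O'$ of $0$ and a policy with a randomized encoder such that the following holds. For every initial density carried by $O'$, the state stays in $O$ almost surely and is AMS ergodic.

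**Theorem 3.** *Consider $x_{t+1}=f(x_t)+u_t$, where $f$ is $C^\infty$, $f(0)=0$, and $A=Df(0)$ is invertible. Eigenvalues of modulus one are allowed. A channel is locally sufficient if $C>\max\{L^+,L^-\}$, and only if $C\ge\max\{L^+,L^-\}$.*

**Remark 1.** If $A_s=\lambda$ is scalar, then $\Delta=(1-\dim Y)\log(1/|\lambda|)$, where $\dim$ is the upper information dimension. For fair $\pm1$ noise and $\lambda\in(1/2,1)$, the law of $Y$ is a Bernoulli convolution. Then $\Delta>0$ if $1/\lambda$ is a Pisot number [26], while $\Delta=0$ if $\lambda$ is transcendental [27]. The critical capacity can therefore depend on the arithmetic of a stable pole.

**Remark 2.** The cost $\Delta$ comes from requiring convergence on all Borel sets, which is also what provides (2) for all bounded Borel functions. If only weak convergence were required, a stable linear component could be left alone. Assumption 3 and the absence of randomness at the controller are also essential to our converse. All three features belong to the model of [1], [2].

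**Remark 3.** Theorem 1(a) concerns a block with its own closed dynamics. Some restriction on the splitting is needed in the bound of [1] as well. The matrix with rows $(2,-3/2)$ and $(3/2,-1)$ has the double eigenvalue $1/2$. With nondegenerate Gaussian noise it gives an AMS ergodic system at $C=0$, although one principal minor equals 2. We do not use the bound of [1].

## IV. PROOFS

The converse bounds rest on one fact: $Q$ has a density, so the state cannot concentrate on sets of rapidly vanishing volume. For achievability, we build an ergodic closed loop whose state has a density and then attach the given initial state to it.

### A. Three Lemmas

**Lemma 1.** *Under assumptions 1–3, let the state be AMS. Then the one-time marginal of $Q$ is absolutely continuous. Moreover, let $y_t\in\mathbb R^d$ be a block of coordinates of $x_t$. If Borel sets $Z_T\subset\mathbb R^d$ satisfy $\sum_Tm(Z_T)<\infty$, then $\liminf_TP(y_T\in Z_T)=0$.*

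*Proof.* For fixed noise and controls, $x_0\mapsto x_T$ is a local diffeomorphism, so null sets have null preimages. Only finitely many control words of length $T$ occur. Hence $x_T$ has a density, and Definition 1 gives $Q\ll m$.

For $Z=\bigcup_{T\ge T_0}Z_T$ we have $Q(y\in Z)\ge\liminf_TP(y_T\in Z_T)$. Since $m(Z)\to0$ as $T_0\to\infty$, the left side tends to zero. ∎

**Lemma 2.** *Let $a,b$ be random vectors in $\mathbb R^k$ with finite logarithmic moments, and let $\|M^{-1}\|\le1$. For a constant $\kappa_k$ depending only on $k$,*

$$H(\lfloor Ma\rfloor)\le\log|\det M|+\kappa_k\big(1+E\log(1+|a|)\big),$$

$$|H(\lfloor a+b\rfloor)-H(\lfloor a\rfloor)|\le H(\lfloor b\rfloor)+k.$$

*Proof.* Gibbs' inequality with weights proportional to $(1+|j|)^{-k-1}$, $j\in\mathbb Z^k$, gives the first bound for $M=I$. Given $\lfloor a\rfloor=j$, the unit lattice cube containing $Ma$ lies in $M(j+[-1,2]^k)$. There are at most $3^k|\det M|$ such cubes, which gives the general case.

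The second bound follows from $\lfloor a+b\rfloor-\lfloor a\rfloor-\lfloor b\rfloor\in\{0,1\}^k$. ∎

**Lemma 3.** *Suppose the consecutive $n$-blocks of a process $x^*$ form a stationary ergodic sequence. Let $Q$ be the average of the laws of $\theta^ix^*$ over $0\le i<n$. For Borel $F$, let $F^*$ be the set of sequences whose shifts visit $F$ with frequency $Q(F)$. Then $P(x^*\in F^*)=1$. Any process $x$ with $P(x\in F^*)=1$ for every $F$ is AMS ergodic with mean $Q$.*

*Proof.* Birkhoff's theorem on each residue class modulo $n$ gives the first claim. The measure $Q$ is stationary. It is ergodic because an invariant set is visited with frequency 0 or 1. Dominated convergence gives the last claim. ∎

Membership in $F^*$ is unaffected by changing finitely many terms of a sequence.

### B. Proof of Theorem 1

**(a)** We may assume $H(v_0)<\infty$. Let $J\in[-\infty,\infty)$ be the double integral. Suppose that $C+H'+J'<0$ for some real $H'>H(v_0)$ and $J'>J$.

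Truncate $\log|\det Dg_v(y)|$ from below to obtain a bounded function $\psi(y,v)$, and let $\bar\psi(y)$ be its average over $v$. The terms $\psi(y_t,v_t)-\bar\psi(y_t)$ are bounded martingale differences, so their time averages tend to zero almost surely. Apply (2) to $\bar\psi$, with the truncation level low enough. Together with the law of large numbers for the noise, this shows that almost surely, for all large $T$,

$$\prod_{t<T}|\det Dg_{v_t}(y_t)|\le2^{TJ'},\qquad (v_0,\dots,v_{T-1})\in\mathcal T_T. \tag{4}$$

Here $\mathcal T_T$ is the set of noise words of probability at least $2^{-TH'}$, so $|\mathcal T_T|\le2^{TH'}$.

Fix a closed ball $\mathcal B$ with $P(y_0\in\mathcal B)>0$. Each control word and each word of $\mathcal T_T$ define a $T$-step map. Take its image of those points of $\mathcal B$ where its Jacobian determinant has modulus at most $2^{TJ'}$. The union $Z_T$ of these images satisfies

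$$m(Z_T)\le m(\mathcal B)\,2^{T(C+H'+J')+O(1)}.$$

But (4) gives $\liminf_T P(y_T\in Z_T)\ge P(y_0\in\mathcal B)$, contradicting Lemma 1.

**(b)** We may assume $H(\nu)<\infty$, so that $\nu$ is discrete. Use the notation of (a) for the whole system, and suppose $H'+J'<0$.

The history $\alpha=(t,w_0,\dots,w_{t-1},q_0,\dots,q_{t-1})$ ranges over a countable set. By injectivity, $\alpha$ and $x_t$ determine all earlier states. Since the encoder is deterministic,

$$x_{t+n}=\Phi_{\alpha,\mathbf w}(x_t),\qquad\mathbf w=(w_t,\dots,w_{t+n-1}),$$

for a Borel map $\Phi_{\alpha,\mathbf w}$ defined on the states compatible with $\alpha$. Its domain splits into finitely many disjoint Borel pieces, on each of which it equals an $n$-step open-loop map.

For an integer $R$, consider the points $|x|\le R$ where that open-loop map has Jacobian determinant of modulus at most $2^{nJ'}$. Let $Z_n(\alpha,R)$ be the union of their images over $\mathbf w\in\mathcal T_n$. Because the pieces are disjoint,

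$$m(Z_n(\alpha,R))\le(2R)^N2^{n(H'+J')}\to0.$$

Let $F(\alpha,R,n_0)$ be the set of sequences whose $n$th term lies in $Z_n(\alpha,R)$ for all $n\ge n_0$. Property (4) holds from every starting time. Hence each $\theta^tx$ lies almost surely in the countable union of these sets, and this union has $Q$-measure one.

One of the sets therefore has $Q$-measure $c>0$. Stationarity gives $Q(Z_n(\alpha,R))\ge c$ for all large $n$, contradicting $Q\ll m$. ∎

### C. Proof of Theorem 2(a)

The entropy condition is Theorem 1(b).

The bound $C\ge L^+$ is standard. Restrict to initial states at which the density of $x_0^u$ is at most $K$. A union bound over control words shows that $|x_T^u|\le R$ then has probability at most $K(2R)^{d'}2^{T(C-L^+)+O(1)}$. If $C<L^+$, letting $T\to\infty$ and then $K\to\infty$ shows that $Q$ vanishes on bounded sets, which is impossible.

For the stable component $y_t$, put $\xi^{(T)}=\sum_{t<T}A_s^{T-1-t}w_t^s$. Then $Y$ has the law of $\xi^{(T)}+A_s^TY'$, where $Y'$ is an independent copy of $Y$. Assumption 5 gives $E\log(1+|Y|)<\infty$, so Lemma 2 yields

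$$H(\lfloor A_s^{-T}\xi^{(T)}\rfloor)=H(\lfloor A_s^{-T}Y\rfloor)+O(1). \tag{5}$$

Fix $\epsilon>0$. For large $T$ this entropy is at most $T(h+\epsilon)$. Apply Markov's inequality to the self-information. With probability at least $\epsilon/(h+2\epsilon)$, the vector $\lfloor A_s^{-T}\xi^{(T)}\rfloor$ lies in a fixed set of at most $2^{T(h+2\epsilon)}$ points.

Now $y_T$ is the sum of $A_s^Ty_0$, $\xi^{(T)}$, and a control term with at most $2^{TC+O(1)}$ values. Choose $R$ with $P(|y_0|\le R)>0$, and recall that $y_0$ is independent of the noise. With probability bounded away from zero, $y_T$ lies in a fixed union of $2^{T(C+h+2\epsilon)+O(1)}$ translates of $A_s^T[-R-1,R+1]^d$. Lemma 1 forces $C+h+2\epsilon\ge L^-$. Let $\epsilon\to0$. ∎

### D. Proof of Theorem 2(b)

For a randomized encoder, adjoin a private uniform variable to each $w_t$. It does not act on the plant, but it makes $H(\nu)=\infty$. We can thus treat both cases together.

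Fix $\epsilon>0$ with

$$C>\max\{L^+,\Delta+2\epsilon\},\qquad H(\nu)>L^--L^++\epsilon.$$

We use blocks of a large length $n\ge N$. Terms written $O(1)$ are bounded independently of $n$. Put $U=A_u^n$ and $S=A_s^n$, and assume $\|U^{-1}\|,\|S\|\le1/4$.

Extend the noise to negative times, let $\omega_j$ be its $j$th block, and define

$$(\eta_j,\xi_j)=\sum_{i=0}^{n-1}A^{n-1-i}w_{jn+i},\qquad c_j=\lfloor S^{-1}\xi_j\rfloor.$$

By (5), we can take $n$ arbitrarily large with $H(c_0)\ge n(h-\epsilon)$. Set

$$R=\max\{0,\ n(L^--L^++\epsilon)-H(c_0)\}.$$

Then

$$nL^++R\le n\max\{L^+,\Delta+2\epsilon\}. \tag{6}$$

If $d'=0$ or $d=0$, the corresponding space below is a single point of measure one.

**Step 1: Extracting unused randomness.** We construct a finite-valued binary string $\sigma_j=\sigma(\omega_j)$ whose length $|\sigma_j|$ and entropy satisfy

$$E|\sigma_0|\le R+1,\qquad H(\sigma_0\mid c_0)\ge R-1. \tag{7}$$

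If $R=0$, take the empty string. Otherwise choose a finite-valued function $s$ of $\omega_0$ with $H(s)>n(L^--L^++\epsilon)$. This is possible because the supremum of such entropies is $nH(\nu)$. It follows that $H(s\mid c_0)>R$.

For each value of $c_0$, encode $s$ by a Shannon prefix code for its conditional law. The codeword length $\ell$ satisfies $H(s\mid c_0)\le E\ell\le H(s\mid c_0)+1$. Let $\sigma_0$ be the codeword truncated to at most $i$ bits. As $i$ grows, $E|\sigma_0|$ increases to $E\ell>R$ in steps of at most one. Choose $i$ with $R\le E|\sigma_0|\le R+1$.

Given $(c_0,\sigma_0)$, the remaining bits form a prefix code for $s$. Thus $H(s\mid c_0,\sigma_0)\le E\ell-E|\sigma_0|$. Subtracting this from $H(s\mid c_0)$ proves (7). In particular,

$$H_*:=H(c_0,\sigma_0)\ge n(L^--L^++\epsilon)-1. \tag{8}$$

**Step 2: The unstable component.** Consider the Markov chain on $[0,1)^{d'}$ given by

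$$k_j=\lfloor Uz_j+\eta_j\rfloor,\qquad z_{j+1}=Uz_j+\eta_j-k_j.$$

Its transfer operator $\mathcal L$ pushes a density forward by $U$, convolves it with the law of $\eta_0$, and folds it modulo $\mathbb Z^{d'}$.

Let $\operatorname{Var}g$ be the sum of the total variations of the distributional partial derivatives of $g$ on $\mathbb R^{d'}$. The push-forward multiplies $\operatorname{Var}$ by at most $\|U^{-1}\|$, and convolution does not increase it. For folding, apply along coordinate lines the inequality

$$\operatorname{Var}(g1_{[k,k+1)})\le2\operatorname{Var}_{(k,k+1)}g+2\int_k^{k+1}|g|.$$

The result is $\operatorname{Var}\mathcal Lg\le\frac12\operatorname{Var}g+2d'\|g\|_1$.

The Cesàro means of the iterates of the uniform density are therefore relatively compact in $L^1$, so an invariant density exists. Smooth approximation and lower semicontinuity of $\operatorname{Var}$ show that every invariant density has variation at most $4d'$. The invariant densities thus form a compact convex set. Let $\rho$ be an extreme point. It is ergodic, since a nontrivial invariant set would split it into two invariant densities.

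Take the two-sided stationary process $(z_j,\omega_j)$ in which $z_j$ has density $\rho$. In this process $(\omega_i)_{i\ge j}$ is independent of $z_j$ and of all variables with smaller index. The process is ergodic. Indeed, a bounded harmonic function $F$ satisfies $F(z_0,\omega_0)=\bar F(z_1)$, where the $\omega$-average $\bar F$ is harmonic for the chain $z$ and hence constant.

Define the *message* $a_j=(k_j,\sigma_j)$. By assumption 5, $z_0+U^{-1}\eta_0$ has a logarithmic moment bounded uniformly in $n$. Lemma 2 gives $H(k_0)\le nL^++O(1)$. Also,

$$H(\sigma_0)\le E|\sigma_0|+H(|\sigma_0|)\le R+O(\log n).$$

There is an integer $\beta=nC-O(1)$ such that each block of channel uses can carry any binary string of length at most $\beta$. By (6), for large $n$ the messages have a prefix code with positive lengths $\ell(a)$ and

$$E\ell(a_0)<\beta. \tag{9}$$

**Step 3: A small-ball estimate.** Let $\mathcal D=[-1,1]^d$ and $Y_j=\sum_{i\ge1}S^{i-1}\xi_{j-i}$. Each $Y_j$ has the law of $Y$. Let $\iota_j$ be the self-information of $(c_j,\sigma_j)$, so that $E\iota_j=H_*$. Put $\gamma=1+E\log(1+|Y|)$.

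Let $\Omega_K$ be the event that, for every $j\ge0$,

$$\rho(z_{-j})\prod_{i=1}^j2^{-\iota_{-i}}(1+|Y_{-i}|)^{d+1}\le K\,2^{j(-H_*+(d+1)\gamma)}. \tag{10}$$

A density of bounded variation belongs to $L^q$ for some $q>1$. Hence $E\log^+\rho(z_0)<\infty$, and $\log^+\rho(z_{-j})=o(j)$ almost surely. The ergodic theorem now gives $P(\Omega_K)\uparrow1$ as $K\to\infty$.

We claim that the following holds for large $n$. For every $j\ge0$, all messages $\alpha_1,\dots,\alpha_j$, every $b\in\mathbb R^d$ and every Borel set $Z$,

$$P\big(\Omega_K,\ z_0\in Z,\ a_{-i}=\alpha_i\ (1\le i\le j),\ Y_0\in b+4S^j\mathcal D\big)\le K\,m(Z)\,2^{-j}|\det S|^j. \tag{11}$$

To prove it, set $b_0=b$ and $b_i=S^{-1}(b_{i-1}-\xi_{-i})$. Then $Y_0-b=S^i(Y_{-i}-b_i)$. On the event in (11) we have $|Y_{-i}-b_i|\le4$ for $i\le j$, and so $1+|b_i|\le5(1+|Y_{-i}|)$.

Let $s_i$ be the string part of $\alpha_i$. On the same event, (10) implies

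$$\rho(z_{-j})\le K\,2^{j(-H_*+O(1))}\,\Pi,\qquad \Pi=\prod_{i=1}^j\frac{1_{\{\sigma_{-i}=s_i\}}\,2^{\iota_{-i}}}{(1+|b_i|)^{d+1}}.$$

The product $\Pi$ depends only on $\omega_{-1},\dots,\omega_{-j}$. Given these blocks, $z_{-j}$ has density $\rho$. The prescribed digits $k_{-i}$ and the condition $z_0\in Z$ confine it to a set of measure at most $m(Z)|\det U|^{-j}$. The probability in (11) is therefore at most

$$K\,m(Z)\,2^{j(-nL^+-H_*+O(1))}\,E\Pi. \tag{12}$$

To bound $E\Pi$, condition on $\omega_{-1},\dots,\omega_{-i+1}$ and split the expectation of the $i$th factor according to the value of $c_{-i}$. The weight $2^{\iota_{-i}}$ cancels the probability of the pair $(c_{-i},s_i)$. This conditional expectation is thus at most

$$\sup_{p\in\mathbb R^d}\ \sum_{c\in\mathbb Z^d}\ \sup_{t\in c+[0,1)^d}(1+|p-t|)^{-d-1}=O(1).$$

Hence $E\Pi\le2^{jO(1)}$. By (8), expression (12) is at most $K\,m(Z)\,2^{j(-nL^--n\epsilon+O(1))}$. Since $|\det S|=2^{-nL^-}$, this proves (11) for large $n$. We now fix $n$.

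**Step 4: Filling the stable component.** Choose vectors $V(a)$, one for each message, independently and uniformly in $\mathcal D$. Define

$$y_j=Y_j+\sum_{i\ge1}S^{i-1}V(a_{j-i}).$$

We show that, for almost every $V$, the pair $(z_0,y_0)$ has a density.

Let $\mu_V$ be the image of $P|_{\Omega_K}$ under $(z_0,y_0)$, and put $W_l=[-1/l,1/l]^{d'}\times S^l\mathcal D$. Take an independent copy of $(z_j,\omega_j)$, marked by primes, and use the same $V$ for both copies. Let $j\le l$ be the largest integer such that $a_{-i}=a'_{-i}$ for $1\le i\le j$. Then

$$y_0-y'_0=Y_0-Y'_0+\sum_{i>j}S^{i-1}\big(V(a_{-i})-V(a'_{-i})\big), \tag{13}$$

and the sum lies in $3S^j\mathcal D$. Thus $(z_0-z_0',y_0-y_0')\in W_l$ requires

$$|z_0-z'_0|\le1/l,\qquad Y_0-Y'_0\in4S^j\mathcal D.$$

These conditions do not involve $V$. Condition on the primed copy and apply (11). The probability that they hold on $\Omega_K$, with a given value of $j$, is at most $K(2/l)^{d'}2^{-j}|\det S|^j$.

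If $j<l$, fix both copies and all values of $V$ except $V(a_{-j-1})$. Expression (13) is affine in this vector, with linear part

$$S^j\Big(I+\sum_{i\ge1}\varepsilon_iS^i\Big),\qquad\varepsilon_i\in\{-1,0,1\}.$$

The series has norm at most $1/3$, so the determinant has modulus at least $2^{-d}|\det S|^j$. The conditional probability that $y_0-y'_0\in S^l\mathcal D$ is therefore at most $2^d|\det S|^{l-j}$. This bound holds trivially for $j=l$. Multiplying the two bounds and summing over $j$ gives

$$E_V\,(\mu_V\times\mu_V)\{(x,x'):x-x'\in W_l\}\le2K\,m(W_l).$$

Convolve $\mu_V$ with the uniform law on $W_l/2$. The squared $L^2$ norm of the resulting density is at most

$$2^N(\mu_V\times\mu_V)\{x-x'\in W_l\}/m(W_l).$$

By Fatou's lemma, for almost every $V$ these densities are bounded in $L^2$ along a subsequence. They converge weakly to $\mu_V$, so $\mu_V\ll m$. Letting $K\to\infty$ through the integers proves the assertion.

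Fix such a $V$. The stationary process $X_j=(z_j,y_j)$ satisfies

$$X_{j+1}=A^nX_j+(\eta_j,\xi_j)+\Gamma(a_j),\qquad\Gamma(k,\sigma)=(-k,V(k,\sigma)), \tag{14}$$

where $a_j$ is a function of $(X_j,\omega_j)$. The vector $X_0$ has a law $\pi\ll m$ and is independent of $(\omega_j)_{j\ge0}$.

**Step 5: The policy.** Let $\mathcal G$ be the set where the density of $\pi$ is positive. Since $m(\mathcal G)>0$, its rational translates cover almost all of $\mathbb R^N$. The encoder selects the first $r\in\mathbb Q^N$, in a fixed enumeration, with $x_0-r\in\mathcal G$. It then simulates (14) from $X_0=x_0-r$. It can do so because it recovers $w_t$ from the states and controls.

The encoder maintains a first-in first-out buffer, which initially holds a prefix codeword for $r$. The codeword of $a_j$ is appended at time $(j+1)n$. During each block the encoder sends the first $\beta$ bits of the buffer, or all of them if there are fewer.

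The controller applies zero until it has received $r$. Afterwards, let $a_0,\dots,a_{\tau_j-1}$ be the messages completely received before time $jn$. It chooses the inputs of block $j$ so that the total effect of all inputs on $x_{(j+1)n}$ is

$$-A^{n(j+1)}r+\sum_{0\le i<\tau_j}A^{n(j-i)}\Gamma(a_i).$$

To do so it uses a fixed right inverse of the $n$-step controllability matrix. Comparison with (14) gives

$$x_{(j+1)n}=X_{j+1}-\sum_{i=\tau_j}^jA^{n(j-i)}\Gamma(a_i). \tag{15}$$

The states inside block $j$ are fixed functions of $x_{jn}$, $x_{(j+1)n}$ and $\omega_j$.

We first analyze this scheme with $r$ fixed and $X_0\sim\pi$, on the stationary space of Step 4. The buffer length at time $jn$ obeys

$$\Lambda_{j+1}=\max\{\Lambda_j-\beta,0\}+\ell(a_j).$$

Loynes' theorem [24] applies to stationary ergodic input satisfying (9). It provides a finite stationary solution that is a fixed function of the past input. Every solution coincides with this one after an almost surely finite time.

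Once $r$ has been delivered, $j-\tau_j$ is the least number of messages $a_{j-1},a_{j-2},\dots$ whose lengths add up to at least $\Lambda_j$. By (15), the state therefore eventually coincides with a process $x^*$ whose blocks are a stationary function of the ergodic process $(z_j,\omega_j)$. This process does not depend on $r$. In the notation of Lemma 3, $P(x\in F^*)=1$ for every $F$.

Finally, let $x_0$ have an arbitrary density. On the event that a given $r$ is selected, the law of $(x_0-r,w)$ is absolutely continuous with respect to $\pi\times\nu^{\mathbb N}$. There are countably many $r$, so again $P(x\in F^*)=1$ for every $F$. Lemma 3 completes the proof. ∎

### E. Proof of Corollary 1

Here $H(\nu)=\infty$. Let $G^s$ be the stable part of $G$, and let $\mathcal R$ be the span of the ranges of $A_s^tG^s$ for $t\ge0$. The sum of the first $d$ terms of $Y$ has a density on $\mathcal R$. The remainder lies in $\mathcal R$ and is independent of that sum, so $Y$ has a density on $\mathcal R$.

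A fixed linear change of coordinates alters the entropies defining $h$ by $O(1)$. We may therefore take $\mathcal R$ to be a coordinate subspace. With $M=A_s|_{\mathcal R}$, Lemma 2 gives $h\le-\log|\det M|$.

For the reverse inequality, partition $\mathcal R$ according to the value of $\lfloor M^{-n}y\rfloor$. The cells of probability greater than $K|\det M|^n$ have total volume at most $1/K$. Their total probability thus tends to zero as $K\to\infty$, uniformly in $n$. This gives $h\ge-\log|\det M|$.

Hence $\Delta$ is minus the logarithm of the absolute determinant of $A_s$ on $\mathbb R^d/\mathcal R$. The eigenvalues on this quotient are the stable uncontrollable eigenvalues of $(A,G)$. ∎

### F. Proof of Theorem 3

**Necessity.** After modifying $f$ outside a small ball, we may assume that assumption 1 holds. We first recall the usual volume estimate.

Fix $\epsilon>0$. Split $\mathbb R^N$ into the unstable subspace $E^u$ of $A$ and its spectral complement $E^{cs}$. In adapted norms, every matrix $A'$ close to $A$ maps the nonzero vectors of the cone $\{|v^{cs}|\le|v^u|\}$ to nonzero vectors of that cone. On the graph of a linear map $\Psi:E^u\to E^{cs}$ with $\|\Psi\|\le1$, it multiplies the volume projected to $E^u$ by

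$$|\det(A'_{uu}+A'_{u,cs}\Psi)|\ge2^{L^+-\epsilon}.$$

Fix a small ball around $0$ and a control word. Consider the initial points whose orbits remain in the ball up to time $T$. Differences of such orbits evolve by averages of $Df$, which are close to $A$. On each slice parallel to $E^u$, the map $x_0\mapsto x_T^u$ is therefore injective on these points. It has bounded image and Jacobian at least $2^{T(L^+-\epsilon)}$. By Fubini's theorem, these points have volume $O(2^{-T(L^+-\epsilon)})$.

For a locally sufficient channel, $2^{TC+O(1)}$ such sets cover $O'$ up to a null set. Hence $C\ge L^+-\epsilon$.

Now reverse time. The points $p_t=f(x_t)$ satisfy $p_{t-1}=f^{-1}(p_t)-u_{t-1}$ and also stay in a small ball. Apply the same estimate to $A^{-1}$ and sum over control words. It confines $p_T$, and hence $x_T$, to a set of volume $O(2^{T(C-L^-+\epsilon)})$. Lemma 1 gives $C\ge L^--\epsilon$. Let $\epsilon\to0$.

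**Sufficiency.** Put $A$ in real Jordan form, and let $\lambda_i$ be an eigenvalue of the block containing coordinate $i$. Then

$$A^n=M\Sigma,\qquad\Sigma=\operatorname{diag}(2^{b_i}),\qquad b_i=\lfloor n\log|\lambda_i|\rfloor,\qquad\|M^{\pm1}\|\le n^{O(1)}.$$

Choose a smooth function $\chi$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{k\in\mathbb Z}\chi(\cdot+k)=1$. Put $\rho(x)=\prod_i\chi(x_i)$.

To *lift* a real number $t$ means to replace it by $t-k$, where the integer $k$ is drawn with probability $\chi(t-k)$. Vectors are lifted coordinatewise, with independent draws. Lifting a vector that is uniform modulo $\mathbb Z^N$ produces the density $\rho$. We construct random translations which restore $\rho$ after each block.

*Step 1: A smooth baker's map.* Let $x$ have density $\rho$. If $b_i\ge0$, lift $2^{b_i}x_i$ to $x'_i=2^{b_i}x_i-k_i$. The joint density of $(x'_i,k_i)$ is

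$$\chi(x_i')\,2^{-b_i}\,\chi\big(2^{-b_i}(x_i'+k_i)\big).$$

Summing over a residue class modulo $2^{b_i}$ gives $2^{-b_i}\chi(x_i')$. Thus $x_i'$ has density $\chi$, and $k_i\bmod2^{b_i}$ supplies $b_i$ fair bits independent of $x_i'$.

If $b_i<0$, use $|b_i|$ fair bits to form a uniform integer $j_i\in[0,2^{|b_i|})$. Then $2^{b_i}(x_i+j_i)$ is uniform modulo 1. Lift it to obtain $x'_i$. Take the required bits from those produced above, using each at most once, and draw fresh bits only when these run out.

The result $x'=\Sigma x+v$ has density $\rho$. The conditional probabilities of the values of $v$ are smooth functions of $x$. Given all the bits, each lift has at most three possible values of $k$. Hence $v$ takes at most $2^{n\max\{L^+,L^-\}+O(1)}$ values.

*Step 2: Smoothing.* Fix $\alpha\in[0,1)^N$ and $\kappa\in(0,1]$ such that

$$|1-e^{-2\pi\mathrm i\,l\cdot\alpha}|\ge\kappa(1+|l|)^{-N-1}\qquad(l\in\mathbb Z^N\setminus\{0\}).$$

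Almost every $\alpha$ admits such a $\kappa$. For functions on the torus, put $\|g\|_*=\sum_l(1+|l|)^{N+1}|\hat g(l)|$.

Draw $v'$ independently and uniformly from $K^{-1}\{0,\dots,K-1\}^N$. Let $g$ be the density of $Mx'+v'$ modulo $\mathbb Z^N$. Then $\hat g(l)=\hat\rho(M^\top l)$ for $l\in K\mathbb Z^N$, and $\hat g(l)=0$ otherwise. Since $|\hat\rho(t)|=O(|t|^{-2N-3})$,

$$\|g-1\|_*\le n^{O(1)}K^{-N-2}.$$

Choose $K=n^{O(1)}$ so that $\|g-1\|_*<\kappa/8$.

*Step 3: Exact correction.* For fixed $n$, the map $F_\delta(x)=\delta^{-1}f^n(\delta x)$ tends to $A^nx$ in $C^\infty$ on compact sets as $\delta\to0$. Draw $v$ and $v'$ by the same rules as before, and let $g_\delta$ be the density modulo $\mathbb Z^N$ of

$$p=F_\delta(x)+Mv+v'.$$

This density is a finite sum of push-forwards of smooth compactly supported functions, so $g_\delta\to g$ in $C^\infty$. For small $\delta$ we have $\|g_\delta-1\|_*<\kappa/4$.

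Fourier series now give a continuous real solution of

$$\phi-\phi(\cdot-\alpha)=g_\delta-1$$

with $|\phi-1/2|<1/4$. Since $g_\delta>3/4$, we have $0<\phi<g_\delta$. Add $\alpha$ to $p$ with probability $\phi(p)/g_\delta(p)$. The density on the torus becomes $g_\delta-\phi+\phi(\cdot-\alpha)=1$, and a final lift restores $\rho$. For small $\delta$, the point being lifted has norm at most $\|M\|+3$, so this lift has $n^{O(1)}$ possible outcomes.

We have built a Markov chain $x\mapsto F_\delta(x)+\tau$ on $(-1,1)^N$ with invariant density $\rho$. The translation $\tau$ belongs to a fixed set of at most $2^{n\max\{L^+,L^-\}+O(\log n)}$ vectors.

The chain is ergodic. Indeed, $p$ has a positive density on the torus, and every lift of $p$ or $p+\alpha$ into $(-1,1)^N$ has positive conditional probability. The indicator of an invariant set must agree on all these lifts for almost every $p$. It therefore descends to a function on the torus that is invariant under the ergodic rotation by $\alpha$, and so it is constant.

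*Step 4: The policy.* Take $n$ so large that one block of channel uses can carry $\tau$. At time $jn$ the encoder draws $\tau$ for the point $x_{jn}/\delta$ and sends it during the block. The controller applies $\delta\tau$ at the last step of the block and zero at the other steps.

For small $\delta$, every state starting in $O'=(-\delta,\delta)^N$ stays in $O$. Every initial density on $O'$ is absolutely continuous with respect to the rescaled invariant density. Lemma 3 gives AMS ergodicity. ∎

## V. CONCLUSIONS

Under AMS ergodicity, with an initial density and a deterministic controller, a stable component need not be free. The channel removes entropy from the unstable directions and supplies it to the stable ones. In the settings of Theorems 2 and 3, the same bits can do both jobs, and the critical capacity is the larger of the two demands.

We have not decided the equality cases of these theorems. Theorem 2 also excludes eigenvalues of modulus one. For nonlinear systems with noise we have proved only converse bounds, and it would be interesting to find a nonlinear version of $\Delta$ that is attained.
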